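\documentclass[graybox]{svmult}
\usepackage{newtxtext,newtxmath}

\begin{document}

\title*{Stitching without multiplying the costs of the seams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{Huber's stitching algorithm samples two halves of a window separately and applies a rejection test along the seam. The costs of the halves add, but the costs of nested seams multiply. This paper shows when that product can be avoided. If each piece of a recursive partition passes a test along its seam and perimeter with probability at least $q_v$, then an exact sample costs a polynomial times $\sum_v 1/q_v$. For a window cut into slabs, the cost is a polynomial divided by the acceptance probability of the single worst seam, which need not be known. As a consequence, the Strauss process and the hard disk model in the hyperbolic plane can be sampled exactly in polynomial expected time at every fixed activity, including activities with several Gibbs measures. Stitching there takes superpolynomial time however the cells of the window are partitioned.}

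\section{Introduction}

Fix $r>0$ and $\gamma\in[0,1]$. The \emph{Strauss process}~\cite{strauss} on a bounded window reweights a Poisson process of rate $\lambda$ by $\gamma$ for each pair of points at distance at most $r$. The case $\gamma=0$ is the \emph{hard disk model}.

Cutting the window into cells puts the process in the following form. Each \emph{site} $i\in V=\{1,\dots,n\}$, $n\ge2$, has a probability measure $\mu_i$ on an arbitrary space. Each pair of sites has a factor $f_{ij}(x_i,x_j)\in[0,1]$. For $B\subseteq V$, let $\mu_B=\bigotimes_{i\in B}\mu_i$ and
\[
h_B(x)=\prod_{\{i,j\}\subseteq B}f_{ij}(x_i,x_j),\qquad Z(B)=\int h_B\,d\mu_B,\qquad \pi_B=\frac{h_B\,\mu_B}{Z(B)} .
\]
Here $Z(\emptyset)=1$, and $Z=Z(V)$ is assumed positive. The target is $\pi=\pi_V$. For the Strauss process, $\mu_i$ is the process on cell $i$ alone, and $f_{ij}$ collects the penalties between cells $i$ and $j$.

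A \emph{partition tree} has root $V$ and the singletons as leaves. Each internal node $v$ is the disjoint union of two nonempty \emph{halves} $v'$ and $v''$. Its \emph{seam} is $s_v=\prod_{i\in v',\,j\in v''}f_{ij}$, and a \emph{seam test} passes a configuration $x$ with probability $s_v(x)$. A \emph{step} is one seam test or one draw from some $\mu_i$. In this notation, the base case version of Huber's algorithm~\cite{huber} reads as follows.

\begin{programcode}{$\texttt{Stitch}(v)$}
1. If $v=\{i\}$, return a draw from $\mu_i$.

2. Call $\texttt{Stitch}(v')$ and $\texttt{Stitch}(v'')$, join the outputs, and apply the seam test.

3. Return the result if it passes. Otherwise go back to line 2.
\end{programcode}

The test passes with probability $p_v=Z(v)/(Z(v')Z(v''))$. Hence the expected number of draws is
\begin{equation}\label{eq:stitch}
\sum_{i\in V}\ \prod_{\text{internal }v\ni i}\frac1{p_v}.
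\end{equation}
Huber's speedup came from adding the costs of two halves that plain rejection would multiply. A product remains in \eqref{eq:stitch}, and this raises the question of the present paper: \emph{can the costs of the seams be made to add as well?}

Bounds on the $p_v$ alone do not allow this (Proposition~\ref{prop:seams}). Bounds that also cover the perimeter of each piece do. The main results are these.
\begin{itemize}
\item Given lower bounds $q_v$ for seam and perimeter together, an exact sample costs a polynomial times $\sum_v1/q_v$ (Theorem~\ref{thm:add}). If the bounds are constant and hold pointwise, the cost is $O(n^2)$ steps, and the exponent 2 is best possible (Proposition~\ref{prop:quad}).
\item For ordered sites, an exact sample costs a polynomial times $1/p_*$. Here $p_*$ is the true acceptance probability of the worst seam between two adjacent intervals, and it is not an input (Theorem~\ref{thm:worst}).
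\item On any window of $n$ cells in the hyperbolic plane, with any boundary condition, the Strauss process can be sampled exactly in expected time $n^{O_r(1+\lambda)}$ (Theorem~\ref{thm:hyp}). There are windows where \texttt{Stitch} needs $n^{\Omega(\ln n/\ln\ln n)}$ draws for every partition tree (Proposition~\ref{prop:hyp}).
\end{itemize}

Bowen, Michelen and Perkins~\cite{bmp} proved that hard disks of large radius in the hyperbolic plane have more than one Gibbs measure at high activity. The third result covers that regime, where no polynomial time sampler, exact or approximate, appears to have been known. The earlier methods closest to this work are the following.
\begin{itemize}
\item Local samplers for point processes~\cite{km,gj,agpp,kvz}. Their polynomial running time bounds require low activity or spatial mixing.
\item Divide-and-conquer sequential Monte Carlo~\cite{dac,kcj}. It reuses samples of the halves and gives approximate output. Reuse also appears in probabilistic divide-and-conquer~\cite{ad}.
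\item The atomic regeneration method of Lee, Doucet and {\L}atuszy\'nski~\cite{ldl}. It combines conditional particle filters with a Bernoulli factory and samples a chain model exactly in $O(n^2)$ time under regularity assumptions. It needs a valid lower bound on the chance of reaching an artificial atom, whose weight is tuned using an estimate of $Z$.
\item Ensemble rejection sampling~\cite{ers}. It is exact and costs $O(n^3)$ on a chain with weights bounded above and below. It runs dynamic programming over about $n$ candidates per site, so a direct extension to separators of $w$ sites costs $n^{\Omega(w)}$.
\end{itemize}

The particle system below is that of~\cite{dac}. Its pinned version and the method of bounding it are adapted from~\cite{adh,alv}, and the pairing with a Bernoulli factory is due to~\cite{ldl}. The new device is a \emph{guard coin}, which keeps the output exact even when the estimate of $Z$, or the guessed number of particles, is wrong.

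Section 2 builds the sampler and proves the two general theorems. Section 3 applies them to the Strauss and Ising models, Section 4 gives the lower bounds, and Section 5 closes with open questions. Real arithmetic and uniform random numbers have unit cost throughout.

\section{Stitching in batches}

A rejection in \texttt{Stitch} discards all the work below it. Instead, keep a list at each node and make a fixed number $N_v$ of attempts from the lists of its halves.

\begin{programcode}{$\texttt{Batch}(v)$}
1. If $v=\{i\}$, return a list of $N_v$ independent draws from $\mu_i$, with $\hat Z_v=1$.

2. Call $\texttt{Batch}(v')$ and $\texttt{Batch}(v'')$. If either list is empty, return the empty list, with $\hat Z_v=0$.

3. Make $N_v$ independent attempts. Each picks a uniform entry from each list, joins the two, and applies the seam test.

4. Return the list of attempts that passed, with $\hat Z_v=\hat Z_{v'}\hat Z_{v''}\cdot(\text{number passed})/N_v$.
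\end{programcode}

A \emph{run} is a call to $\texttt{Batch}(V)$, and $\hat Z=\hat Z_V$. Let $\Gamma_v$ be $\hat Z_v$ times the empirical distribution of the list at $v$, so that $\Gamma_v$ has total mass $\hat Z_v$.

In a run \emph{pinned at} a configuration $x$, the first draw or attempt at every node $v$ is replaced by the restriction $x_v$, which is counted as passing without a test. Write $\mathbb E_x$ for expectation in such a run.

\begin{lemma}\label{lem:palm}
For every node $v$ and measurable $\varphi\ge0$,
\[
\mathbb E\int\varphi(y,\Gamma_v)\,\Gamma_v(dy)=\int h_v(x)\,\mathbb E_x[\varphi(x,\Gamma_v)]\,\mu_v(dx).
\]
In particular, $\mathbb E\hat Z=Z$ and $\mathbb E\hat Z^2=\int h_V(x)\,\mathbb E_x[\hat Z]\,\mu_V(dx)$.
\end{lemma}

\begin{proof}
At a leaf, the claim follows from the symmetry of the draws. At an internal node, let $\Phi(y,\Gamma_{v'},\Gamma_{v''})$ be the mean of $\varphi(y,\Gamma_v)$ when the first attempt equals $y$ and passes, and the others are made from $\Gamma_{v'}$ and $\Gamma_{v''}$ as usual. By the symmetry of the attempts, the left side equals
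\[
\mathbb E\iint s_v(y)\,\Phi(y,\Gamma_{v'},\Gamma_{v''})\,\Gamma_{v'}(dy_{v'})\,\Gamma_{v''}(dy_{v''}).
\]
The two measures are independent. Apply the induction hypothesis to each in turn, and use $h_v=h_{v'}h_{v''}s_v$.
\end{proof}

Put $Z^\circ(v)=Z(v')Z(v'')$ for an internal node and $Z^\circ(v)=1$ for a leaf. Call numbers $q_v\in(0,1]$ \emph{perimeter bounds} if
\begin{equation}\label{eq:perim}
q_v\,Z^\circ(v)\,Z(B)\le Z(v\cup B)\qquad\text{for all nodes $v$ and all }B\subseteq V\setminus v .
\end{equation}
In words, independent samples of $v'$, $v''$ and any outside set $B$ accept one another with probability at least $q_v$.

Less than this is needed. Call the $q_v$ \emph{admissible} if, for every node $u$ and every family $\mathcal A$ of disjoint nodes contained in $u$,
\begin{equation}\label{eq:adm}
Z\Bigl(u\setminus\bigcup\mathcal A\Bigr)\prod_{v\in\mathcal A}q_vZ^\circ(v)\le Z(u).
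\end{equation}
Adding the members of $\mathcal A$ one at a time shows that perimeter bounds are admissible. From now on, take
\[
N_v=\lceil70n/q_v\rceil .
\]

\begin{lemma}\label{lem:moment}
If the $q_v$ are admissible, then $\mathbb E_x\hat Z\le\frac{33}{32}Z$ for every $x$, and $\mathbb P(|\hat Z-Z|\ge Z/2)\le1/8$.
\end{lemma}

\begin{proof}
Let $\bar\Gamma_v=\mathbb E_x\Gamma_v$, with total mass $\bar Z_v$. Set $\bar Z^\circ_v=\bar Z_{v'}\bar Z_{v''}$ at internal nodes and $\bar Z_v^\circ=1$ at leaves. Independence of the halves gives
\[
\bar\Gamma_v=\frac{\bar Z_v^\circ}{N_v}\,\delta_{x_v}+\Bigl(1-\frac1{N_v}\Bigr)s_v\cdot(\bar\Gamma_{v'}\otimes\bar\Gamma_{v''}),
\]
where at a leaf the last measure is replaced by $\mu_v$.

Expand this identity downward from a node $u$, stopping whenever the first term is chosen. The nodes where the expansion stops form a disjoint family $\mathcal A$. For two sites in $u\setminus\bigcup\mathcal A$, the expansion passes through their lowest common ancestor, so their factor is present. Bounding all other factors by 1 gives
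\[
\bar Z_u\le\sum_{\mathcal A}Z\Bigl(u\setminus\bigcup\mathcal A\Bigr)\prod_{v\in\mathcal A}\frac{\bar Z^\circ_v}{N_v}.
\]
Assume inductively that $\bar Z_v\le\frac{33}{32}Z(v)$ strictly below $u$. Then $\bar Z_v^\circ\le(\frac{33}{32})^2Z^\circ(v)$ for every node $v\subseteq u$. There are fewer than $2n$ nodes, so \eqref{eq:adm} yields
\[
\bar Z_u\le Z(u)\Bigl(1+\frac{(33/32)^2}{70n}\Bigr)^{2n}\le\frac{33}{32}Z(u).
\]
Lemma~\ref{lem:palm} now gives $\operatorname{Var}\hat Z\le Z^2/32$, and Chebyshev's inequality finishes the proof.
\end{proof}

Medians will be used through the following fact. An event of probability $\xi$ occurs in more than half of $t$ independent runs with probability at most
\begin{equation}\label{eq:median}
\min\{2\xi,\ (4\xi)^{t/2}\}.
\end{equation}
The first bound is Markov's inequality and the second is a union bound.

\subsection{Removing the bias}

An entry of the final list would have exactly the right law if the run were kept with probability proportional to $\hat Z$. Keeping it with probability $\hat Z$ itself is as slow as plain rejection. So fix $M>0$ and keep it with probability $\hat Z/(M+\hat Z)$. By Lemma~\ref{lem:palm}, this biases the density by the factor
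\[
a(x)=\mathbb E_x\Bigl[\frac M{M+\hat Z}\Bigr].
\]
One pinned run gives a coin with heads probability $a(x)$. Since $\hat Z\le1$,
\begin{equation}\label{eq:a1}
a(x)\ge\tfrac12\min\{1,M\}\qquad\text{for any choice of the }q_v.
\end{equation}
Jensen's inequality and Lemma~\ref{lem:moment} give
\begin{equation}\label{eq:a2}
a(x)\ge\tfrac13\min\{1,M/Z\}\qquad\text{if the $q_v$ are admissible.}
\end{equation}

Dividing out $a(x)$ requires a lower bound on it that is certain, and \eqref{eq:a2} involves the unknown $Z$. The way around this is to supply the bound as a coin. A \emph{guard} is a coin that can be flipped independently any number of times, with a possibly unknown heads probability $b$. It is \emph{valid} if $b\le18\,a(x)$ for all $x$.

\begin{programcode}{$\texttt{Trial}(M,\text{guard})$}
1. Flip the guard. On tails, fail.

2. Make a run. With probability $M/(M+\hat Z)$, fail. Otherwise let $X$ be a uniform entry of the final list.

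3. With probability $b/(72\,a(X))$, return $X$. Otherwise fail.
\end{programcode}

Line 3 uses Huber's linear Bernoulli factory~\cite{factory}. Given $C>1$, $\epsilon\in(0,1)$ and a coin with heads probability $\omega\le(1-\epsilon)/C$, it flips a $C\omega$-coin using at most $9.5\,C/\epsilon$ flips on average.

\begin{lemma}\label{lem:trial}
With a valid guard, \texttt{Trial} can be carried out with $O(1)$ expected guard flips and runs, pinned or not. For every measurable $A$, it returns an element of $A$ with probability
\[
\frac{b^2Z}{72M}\,\pi(A).
\]
\end{lemma}

\begin{proof}
Assume $b>0$ and write $a=a(X)$. Repeatedly flip the guard with probability $1/73$ and the $a$-coin otherwise, until some flip shows heads. Report heads if that flip was of the guard. This is the two-coin method of~\cite{glr}. It produces a coin with heads probability $\omega=b/(b+72a)\le1/5$, using $73/(b+72a)\le2/a$ flips on average.

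The factory with $C=2$ and $\epsilon=1/2$ turns at most 38 of these coins, on average, into a $2\omega$-coin. Draw $k\ge1$ with probability $2^{-k}$, and accept if $k$ independent $2\omega$-coins all show heads. The chance of acceptance is
\[
\sum_{k\ge1}\omega^k=\frac\omega{1-\omega}=\frac b{72a},
\]
as required. Given $X$, line 3 uses at most $152/a\le152\cdot18/b$ flips on average. It is reached with probability at most $b$, so its expected cost is $O(1)$.

By Lemma~\ref{lem:palm}, line 2 produces $X$ with subprobability law $h_V(x)\,a(x)M^{-1}\mu_V(dx)$. Multiplying by $b$ for line 1 and by $b/(72a(x))$ for line 3 gives the formula.
\end{proof}

The law of a successful trial does not depend on $M$, on the $N_v$, or on the guard. These may therefore be chosen at random, afresh for each trial, provided the guard is always valid. Repeating independent trials until one succeeds then gives an exact sample. By Wald's identity, the expected cost is the expected cost of one trial divided by its chance of success.

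\subsection{When the perimeters can be bounded}

Given perimeter bounds, put
\[
K=\sum_v\frac1{q_v},\qquad L=\sum_v\ln\frac1{q_v}.
\]
Taking $B=\emptyset$ in \eqref{eq:perim} and using induction gives $Z\ge e^{-L}$.

Say that the bounds hold \emph{pointwise} if $s_v\prod_{i\in v,\,j\notin v}f_{ij}\ge q_v$ at every configuration, with $s_v=1$ at leaves. This implies \eqref{eq:perim}. Let $t$ be the least odd integer that is at least $3L$, or at least $L/(2n)$ in the pointwise case.

\begin{programcode}{\texttt{Batch-stitch}}
1. Make a run and set $M=\max\{e^{-L},3\hat Z\}$.

2. Let the guard show heads when the median of $\hat Z$ over $t$ new runs is at most $M$.

3. Call $\texttt{Trial}(M,\text{guard})$. If it fails, go back to line 1. Otherwise return its output.
\end{programcode}

The pointwise case needs a lower tail estimate.

\begin{lemma}\label{lem:tail}
If the bounds hold pointwise, then $\mathbb P(\hat Z\le M)\le2M/Z+e^{-7n}$ for every $M>0$.
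\end{lemma}

\begin{proof}
Process the nodes one at a time, each after its halves. At any stage, the maximal processed nodes and the unprocessed leaves form a partition $\mathcal F$ of $V$. Put $\Gamma_u=\mu_u$ for unprocessed leaves. Let $H_{\mathcal F}$ be the product of the factors joining different members of $\mathcal F$, and let
\[
W=\int H_{\mathcal F}\ d\bigotimes_{u\in\mathcal F}\Gamma_u .
\]
Initially $W=Z$, and finally $W=\hat Z$.

Suppose $W>0$, node $v$ is processed next, and $\mathcal F$ is the partition that results. Let $g(y)$ be the mean of $\prod_{i\in v,\,j\notin v}f_{ij}(y_i,x_j)$ when $x$ has law proportional to $H_{\mathcal F\setminus\{v\}}\bigotimes_{u\in\mathcal F\setminus\{v\}}\Gamma_u$. Let $Y_k$ be $g$ of the $k$th draw or attempt at $v$ if it enters the list, and 0 otherwise. Given the past, the $Y_k$ are i.i.d.\ in $[0,1]$ with mean $m\ge q_v$. Processing $v$ multiplies $W$ by
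\[
\rho_v=\frac1{N_vm}\sum_kY_k .
\]
Once $W$ has reached 0, set the remaining $\rho_v$ to 1.

Given the past, $\rho_v$ has mean 1 and variance at most $1/(70n)$. Chernoff's bound gives $\mathbb P(\rho_v<1/2)\le e^{-70n/8}$. So, except with probability $2ne^{-70n/8}\le e^{-7n}$, every $\rho_v$ is at least $1/2$. For $\rho\ge0$,
\[
\frac1{\max\{\rho,1/2\}}\le1-(\rho-1)+2(\rho-1)^2 .
\]
Hence $\mathbb E\prod_v\max\{\rho_v,1/2\}^{-1}\le(1+\frac1{35n})^{2n}<2$. Apply Markov's inequality to this product, which equals $Z/\hat Z$ when every $\rho_v\ge1/2$.
\end{proof}

\begin{theorem}\label{thm:add}
Given perimeter bounds, \texttt{Batch-stitch} returns an exact sample from $\pi$ in $O(nK(1+L))$ expected steps. If the bounds hold pointwise, it takes $O(K(n+L))$ expected steps.
\end{theorem}

\begin{proof}
By \eqref{eq:a2}, the guard is valid if $b\le6\min\{1,M/Z\}$. Let $\xi=\mathbb P(\hat Z\le M)$, and note that $e^{-L}\le M\le M/Z$.

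In the general case, there is nothing to prove if $M\ge Z/2$. Otherwise $\xi\le1/8$ by Lemma~\ref{lem:moment}, and \eqref{eq:median} gives $b\le2^{-t/2}\le e^{-L}\le M/Z$.

In the pointwise case, use Lemma~\ref{lem:tail}. If $M/Z\ge e^{-7n}$, then $b\le2\xi\le6M/Z$. Otherwise $4\xi\le12e^{-7n}\le e^{-4n}$, and $b\le e^{-2nt}\le e^{-L}\le M/Z$.

So the guard is valid for every outcome of line 1, and the output is exact. With probability at least $7/8$, line 1 gives $3Z/2<M<9Z/2$. In that case $b\ge3/4$, by Lemma~\ref{lem:moment} and \eqref{eq:median}. By Lemma~\ref{lem:trial}, the chance that a trial succeeds is at least an absolute constant. A trial uses $O(t)$ runs on average, and a run uses $O(nK)$ steps.
\end{proof}

If all the $q_v$ equal $q$, the two costs are $O(n^3q^{-1}\ln(2/q))$ and $O(n^2q^{-1}\ln(2/q))$. The depth of the tree plays no role.

\subsection{When the seams are unknown}

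The correctness of \texttt{Batch-stitch} depends on the $q_v$ being true bounds, and provable bounds may be pessimistic. For ordered sites, the guard can test a guess. Assume only that a number $\theta\in(0,1]$ is known with
\begin{equation}\label{eq:local}
Z(B\cup\{i\})\ge\theta Z(B)\qquad\text{for all $B$ and }i\notin B .
\end{equation}
This is a form of local stability, and it gives $Z(B)\ge\theta^n$ for all $B$.

Write $Z[i,j]$ for $Z(\{i,\dots,j\})$. For an interval $I$ of sites, define
\[
p(I)=\min_{i\le k<j\text{ in }I}\ \frac{Z[i,j]}{Z[i,k]\,Z[k+1,j]},\qquad p_*=p(V),
\]
with $p(I)=1$ for a singleton. Thus $p_*\ge\theta^n$ is the acceptance probability of the worst seam between adjacent intervals. Runs on an interval $I$ use its \emph{chain tree}, in which every internal node splits off its last site.

\begin{lemma}\label{lem:chain}
(a) If $p(I)\ge\kappa>0$, then $q_v\equiv\theta\kappa$ is admissible for the chain tree of $I$.

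(b) For $j\ge2$, $p([1,j])\ge\theta\,p([1,j-1])$.
\end{lemma}

\begin{proof}
(a) Let $u=[i,j]$. A disjoint family $\mathcal A$ contains at most one internal node. If it contains none, \eqref{eq:adm} follows from \eqref{eq:local}. Otherwise it consists of a node $[i,k]$ and some number $m$ of leaves in $[k+1,j]$. Then \eqref{eq:adm} follows by combining
\[
\theta^mZ\Bigl(u\setminus\bigcup\mathcal A\Bigr)\le Z[k+1,j],\quad \theta Z^\circ([i,k])\le Z[i,k],\quad \kappa Z[i,k]Z[k+1,j]\le Z[i,j].
\]

(b) Only ratios with right endpoint $j$ are new. If $k=j-1$, the ratio is at least $\theta$. Otherwise use $Z[i,j]\ge\theta Z[i,j-1]$ and $Z[k+1,j]\le Z[k+1,j-1]$.
\end{proof}

Let $J$ be the least integer with $2^{-J}\le\theta^n/27$. Let $t$ now be the least odd integer with $2^{-t/2}\le\theta^n/(4n^2)$. Both are $O(n\ln(2/\theta))$.

\begin{programcode}{\texttt{Batch-stitch-adaptive}}
1. Draw $\kappa\in\{1,2^{-1},\dots,2^{-J}\}$ with probability proportional to $\kappa$. Set $q_v\equiv\theta^2\kappa$.

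2. Make a run on $V$ and set $M=\max\{\theta^n,3\hat Z\}$.

3. To flip the guard, compute for every interval $[i,j]$ the median $\tilde Z[i,j]$ of $t$ new runs on that interval. Show heads if $\tilde Z[1,n]\le M$ and
\[
\tilde Z[i,j]>6\kappa\,\tilde Z[i,k]\,\tilde Z[k+1,j]\quad\text{for all }i\le k<j .
\]

4. Call $\texttt{Trial}(M,\text{guard})$. If it fails, go back to line 1. Otherwise return its output.
\end{programcode}

\begin{theorem}\label{thm:worst}
Under \eqref{eq:local}, \texttt{Batch-stitch-adaptive} returns an exact sample from $\pi$ in $O(n^6\theta^{-2}\ln^2(2/\theta)/p_*)$ expected steps.
\end{theorem}

\begin{proof}
Call a median \emph{accurate} if it lies strictly between $1/2$ and $3/2$ times the true value. Suppose $p(I)\ge\theta\kappa$. Then Lemma~\ref{lem:chain}(a), Lemma~\ref{lem:moment} and \eqref{eq:median} show that the median for $I$ is inaccurate with probability at most $\theta^n/(4n^2)$.

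First consider validity when $p_*\ge\kappa$. The $q_v$ are admissible on $V$. If $M<Z/2$, heads requires an inaccurate $\tilde Z[1,n]$, so $b\le\theta^n\le M/Z$. Hence $b\le2\min\{1,M/Z\}$ for every $M$, and \eqref{eq:a2} shows that the guard is valid.

Now let $p_*<\kappa$, and take the least $j$ with $p([1,j])<\kappa$. By Lemma~\ref{lem:chain}(b), every subinterval $I$ of $[1,j]$ has $p(I)\ge\theta\kappa$. Some $i\le k<j$ satisfy $Z[i,j]<\kappa Z[i,k]Z[k+1,j]$. If these three medians are accurate, then
\[
\tilde Z[i,j]<\tfrac32\kappa\,Z[i,k]\,Z[k+1,j]<6\kappa\,\tilde Z[i,k]\,\tilde Z[k+1,j],
\]
and the guard shows tails. So $b\le\theta^n\le\min\{1,M\}$, and \eqref{eq:a1} shows that the guard is valid. The output is therefore exact.

Line 1 picks the $\kappa$ in $(p_*/54,p_*/27]$ with probability at least $p_*/108$. Given this, $3Z/2<M<9Z/2$ with probability at least $7/8$. In any flip of the guard, all medians are then accurate with probability at least $3/4$. When they are, $\tilde Z[1,n]\le M$, and every estimated ratio exceeds $\frac12\cdot\frac49\cdot27\kappa=6\kappa$. So $b\ge3/4$, and a trial succeeds with overall probability $\Omega(p_*)$.

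Given $\kappa$, a trial uses $O(n^2t)$ runs on average, each of $O(n^2\theta^{-2}/\kappa)$ steps. Finally, $\mathbb E[1/\kappa]\le J+1$.
\end{proof}

\section{Applications}

Allow the Strauss process to have an intensity function bounded by $\lambda$, evaluated at unit cost. This covers boundary conditions, since fixed points outside the window only reduce the intensity inside it. Deleting points never lowers the density. Consequently,
\begin{equation}\label{eq:void}
\mathbb P(\text{a given region of area $\alpha$ contains no point})\ge e^{-\lambda\alpha}.
\end{equation}
For the same reason, plain rejection samples a cell of area $\alpha$ in at most $e^{\lambda\alpha}$ expected tries.

To convert steps into time, note that a seam test takes $O(n^2(1+m)^2)$ operations if no cell holds more than $m$ points. The point count of a draw is dominated by a Poisson variable with mean $\lambda\alpha$. So the largest count among $N$ draws has second moment $O((1+\lambda\alpha+\ln N)^2)$. The pinned configuration is itself made of such draws, and the cost bound in Lemma~\ref{lem:trial} holds uniformly in it. In both applications below, expected time therefore exceeds the bound on expected steps by a factor polynomial in $n$ and $\lambda$, apart from the cost of sampling a cell.

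\subsection{The Strauss process in the square}

Cut $[0,1]^2$ into $n=\max\{2,\lceil\lambda\rceil\}$ vertical slabs of equal width. Each slab is empty with probability at least $1/e$, and an empty slab interacts with nothing. So \eqref{eq:local} holds with $\theta=1/e$, and Theorem~\ref{thm:worst} gives the following.

\begin{corollary}
For all $r$ and $\gamma$, the Strauss process on the unit square can be sampled exactly in expected time $O((1+\lambda)^C/p_*)$, where $C$ is an absolute constant. Here $p_*$ is the least probability that independent samples of two adjacent rectangles, each a union of slabs, pass their seam test.
\end{corollary}

By \eqref{eq:void}, $p_*\ge e^{-\lambda r}$. The algorithm pays for the true value of $p_*$, however much larger that is.

\subsection{The Strauss process in the hyperbolic plane}

Use the upper half-plane model with curvature $-1$, tiled by the cells
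\[
[j2^k,(j+1)2^k)\times[2^k,2^{k+1}),\qquad j,k\in\mathbb Z .
\]
These cells are isometric, with area $1/2$ and diameter less than 2. A window is given by a list of $n\ge2$ cells and an intensity function on them. A disk of area $A\ge1$ needs $O(A)$ cells.

Mark a point in each cell of the window. Put $R=r+4$, and call two cells \emph{neighbors} if their marks are within distance $R$. Only neighbors interact. For a set $A$ of cells, let $\partial A$ consist of those with a neighbor in $V\setminus A$.

A disk of radius $d$ has area at most $\pi e^d$, so it contains at most $2\pi e^{d+2}$ marks. In particular, a cell has at most $\Delta=2\pi e^{R+2}$ neighbors. Let $w=2\Delta(1+\ln n)$.

The next lemma uses the random geodesic separator of Kisfaludi-Bak~\cite{kb}. It is applied so as to balance the boundary of a piece rather than its volume.

\begin{lemma}\label{lem:tree}
A partition tree with $|\partial v|\le3w$ at every node can be found in polynomial expected time.
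\end{lemma}

\begin{proof}
The root has empty boundary. Suppose $|A|\ge2$ and $|\partial A|\le3w$. If $|\partial A|\le2w$, split off any one cell. Both halves then have boundary at most $2w+\Delta\le3w$.

Otherwise, apply the planar centerpoint theorem in the Klein model, where geodesics are straight. It gives a point $o$, computable in polynomial time, such that each open side of every geodesic through $o$ contains at most $2/3$ of the marks of $\partial A$.

Draw a geodesic through $o$ in a uniform direction. A mark at distance $d$ from $o$, at angle $\phi$ to the geodesic, is at distance $\operatorname{arsinh}(\sinh d\,|\sin\phi|)$ from it. This is at most $R$ with probability at most $\min\{1,\sinh R/\sinh d\}\le e^{R-d}$. The $k$th closest mark to $o$ has $e^{-d}\le2\pi e^2/k$. So the expected number of marks within $R$ of the geodesic is at most $\sum_{k\le n}\Delta/k\le w/2$. Redraw until that number is at most $w$, which takes at most two tries on average.

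Split $A$ along the geodesic, putting a mark at $o$ on either side. Each half contains at most $\frac23|\partial A|+1<|\partial A|$ cells of $\partial A$, so both are nonempty. A boundary cell of a half either lies in $\partial A$ or has a neighbor across the geodesic. In the second case its mark is within $R$ of the geodesic. Each half therefore has at most $\frac23\cdot3w+w=3w$ boundary cells.
\end{proof}

\begin{theorem}\label{thm:hyp}
For every $r>0$ there is a constant $C_r$ with the following property. For all $\lambda>0$ and $\gamma\in[0,1]$, the Strauss process with intensity at most $\lambda$ on any $n$ cells of the hyperbolic plane can be sampled exactly in expected time $O(n^{C_r(1+\lambda)})$.
\end{theorem}

\begin{proof}
Take the tree from Lemma~\ref{lem:tree}. Let $v$ be internal, let $B\subseteq V\setminus v$, and draw independently from $\pi_{v'}$, $\pi_{v''}$ and $\pi_B$. If the cells of $\partial v'$ and $\partial v''$ are all empty, then every factor between the three samples equals 1. These cells have total area at most $3w$. By \eqref{eq:void}, inequality \eqref{eq:perim} holds with
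\[
q_v=q=e^{-3\lambda w}=(en)^{-6\lambda\Delta}.
\]
The same value works at leaves. Theorem~\ref{thm:add} gives $O(n^3q^{-1}\ln(2/q))$ expected steps. A cell is sampled in at most $e^{\lambda/2}\le n^\lambda$ expected tries.
\end{proof}

\subsection{The Ising model and general spins}

Let the sites be the vertices of a graph, with $f_{ij}\in[e^{-2\beta},1]$ on edges and $f_{ij}=1$ elsewhere. This includes the Ising model with couplings of either sign, and bounded interactions between continuous spins.

Suppose a partition tree is given in which at most $w$ edges leave each node. Then $q_v=e^{-4\beta w}$ holds pointwise, and an exact sample costs
\[
O\bigl(n^2(1+\beta w)\,e^{4\beta w}\bigr)
\]
expected steps. The width does not enter the exponent of $n$, and the size of the spin space does not enter at all.

\section{Lower bounds}

The first result shows that the seam probabilities alone cannot give a better guarantee than \eqref{eq:stitch}, up to a factor of $n$.

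\begin{proposition}\label{prop:seams}
Fix a partition tree, numbers $p_v\in(0,1]$ for its internal nodes, and a site $i$. There is a model with these seam probabilities for which any exact sampler that assembles its output from draws of the $\mu_j$ needs at least $\prod_{v\ni i}1/p_v$ expected draws.
\end{proposition}

\begin{proof}
Let the value at each site be a vector $(U_v)$ of independent uniforms, indexed by the internal nodes. For each internal $v$, choose one site in each half, taking $i$ as the first of them whenever $i\in v$. Join them by the indicator that $U_v\le p_v$ at the first site. All other factors are 1. The seam probabilities are the $p_v$, and a draw from $\mu_i$ is usable with probability $\prod_{v\ni i}p_v$.
\end{proof}

Next, the exponent 2 in Theorem~\ref{thm:add} cannot be lowered for samplers that access the $\mu_i$ through draws. The proof uses the familiar amplification of a small bias up a tree above the Kesten--Stigum threshold.

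\begin{proposition}\label{prop:quad}
Let $\tau=\tanh\beta\ge3/4$. There are Ising models with pointwise bounds $q_v=e^{-6\beta}$ on which any such sampler with total variation error at most $1/10$ needs $\Omega(n^{2+2\log_2\tau})$ expected draws. The exponent tends to 2 as $\beta\to\infty$.
\end{proposition}

\begin{proof}
Take the complete binary tree of depth $d$ as the graph, so that $n=2^{d+1}-1$. Spins are $\pm1$, and disagreement across an edge has factor $e^{-2\beta}$. To form the partition tree, split off the left subtree of a subtree's root, and then split the root from the right subtree. At most three edges cross the seam of any piece or leave it.

Let $\mu_i$ be uniform at internal vertices. At the leaves of the graph, let the means be all $+\delta$ or all $-\delta$, where $\delta=(2\tau)^{-d}/2$. In the first case, the mean root spin $m_k$ of a tree of depth $k$ satisfies
\[
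m_0=\delta,\qquad m_{k+1}=\frac{2\tau m_k}{1+\tau^2m_k^2},\qquad\text{so}\qquad\frac1{m_{k+1}}\le\frac1{2\tau m_k}+\frac12 .
\]
Hence $1/m_d\le2+3/2$. By symmetry, the two targets are at total variation distance at least $2/7$, and the two output laws are at distance at least $3/35$.

Only draws at the leaves of the graph distinguish the two cases. Each contributes relative entropy $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$. If $T$ is the number of draws, the chain rule and Pinsker's inequality give $3\delta^2\,\mathbb ET\ge2(3/35)^2$.
\end{proof}

Finally, Theorem~\ref{thm:hyp} cannot be obtained by choosing a better tree for \texttt{Stitch}.

\begin{proposition}\label{prop:hyp}
Fix $\lambda,r>0$ and $\gamma<1$. The hyperbolic window $[0,1)\times[2^{1-k},2)$ has $n=2^k-1$ cells. With constant intensity $\lambda$ on it, \texttt{Stitch} uses $\exp(\Omega(k^2/\ln k))$ expected draws for every partition tree of the cells.
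\end{proposition}

\begin{proof}
Join two cells if they share a boundary segment. The resulting graph $G_k$ is a complete binary tree with levels $0,\dots,k-1$, together with a path along each level. Let $e(v)$ be the number of its edges between $v'$ and $v''$.

\emph{Each such edge has a cost.} Let $z$ be the midpoint of the shared segment, and let $E$ be the disk of radius $2r$ about $z$. Each of the two cells has a part of area $\alpha=\alpha(r)>0$ within $r/2$ of $z$. Condition the independent samples from $\pi_{v'}$ and $\pi_{v''}$ on their points outside $E$. This does not reduce the intensity on the two parts. So, with probability at least $\lambda\alpha e^{-\lambda|E|}$, a given sample has exactly one point in $E$ and that point lies in its part.

Thus $E$ contains a penalized pair across the seam with conditional probability at least some $c_1>0$. The disks have bounded overlap, so a fixed fraction of the $e(v)$ disks are disjoint. Conditioning on one disk at a time gives $p_v\le e^{-c\,e(v)}$ for some $c=c(\lambda,r,\gamma)>0$.

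Let $D_k$ be the minimum, over partition trees of $G_k$, of the largest sum of $e(v)$ along a branch. By \eqref{eq:stitch}, it suffices to show that $D_k=\Omega(k^2/\ln k)$. Take $k$ large. Follow the larger half down from the root to the first node $A$ with $|A|\le n/2$, so that $|A|>n/4$. Call the edges leaving $A$ \emph{cut}, and let $m$ be their number. All of them cross seams above $A$.

\emph{There are at least $k/4$ cut edges.} Otherwise some level $\ell\in[k/4,3k/4]$ has no cut edge on its path, and so lies entirely on one side of the cut. A vertex on the other side is either above level $\ell$, or descends from a cut tree edge below level $\ell$. There are at most $2^\ell+m2^{k-\ell}<n/4$ such vertices, a contradiction.

\emph{If $m<k^2$, then $A$ contains a large copy of the graph.} Put $j=\lceil\log_2(16k^2)\rceil$. The levels from $j$ onward contain $2^j$ disjoint copies of the connected graph $G_{k-j}$. The copies containing a cut edge cover at most $n/16$ vertices, and so do the levels above $j$. Hence $A$ contains a whole copy. Restricting the partition tree below $A$ to that copy gives a branch of weight at least $D_{k-j}$.

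Together these give $D_k\ge\min\{k^2,\ k/4+D_{k-j}\}$. Iterating $\Omega(k/\ln k)$ times, while the index stays above $k/2$, proves the claim.
\end{proof}

\section{Conclusion}

The product over nested seams in stitching becomes a sum once the perimeter of each piece is taken into account, and the output stays exact. In the hyperbolic plane this takes the Strauss process from superpolynomial to polynomial time at every fixed activity. The constants are large, and no claim is made about speed in practice.

Three questions remain. The first is whether the quadratic bound of Theorem~\ref{thm:add} extends to hard constraints, where the present bound is cubic. The second is whether a guard can test admissibility on general trees as it does on chains. The third is how $1/p_*$ compares with the product \eqref{eq:stitch} in the Euclidean square at high activity, which is a question about surface tension and is not settled here.

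\begin{thebibliography}{99}

\bibitem{agpp} Anand, K., G\"obel, A., Pappik, M., Perkins, W.: Perfect sampling for hard spheres from strong spatial mixing. arXiv:2305.02450

\bibitem{adh} Andrieu, C., Doucet, A., Holenstein, R.: Particle Markov chain Monte Carlo methods. J. R. Stat. Soc. B \textbf{72} (2010)

\bibitem{alv} Andrieu, C., Lee, A., Vihola, M.: Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. Bernoulli \textbf{24} (2018)

\bibitem{ad} Arratia, R., DeSalvo, S.: Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example. Combin. Probab. Comput. \textbf{25} (2016)

\bibitem{bmp} Bowen, L., Michelen, M., Perkins, W.: A phase transition for the hard sphere model on the hyperbolic plane. arXiv:2607.23873

\bibitem{ers} Deligiannidis, G., Doucet, A., Rubenthaler, S.: Ensemble rejection sampling. arXiv:2001.09188

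\bibitem{glr} Gon\c{c}alves, F.B., {\L}atuszy\'nski, K., Roberts, G.O.: Barker's algorithm for Bayesian inference with intractable likelihoods. Braz. J. Probab. Stat. \textbf{31} (2017)

\bibitem{gj} Guo, H., Jerrum, M.: Perfect simulation of the hard disks model by partial rejection sampling. arXiv:1801.07342

\bibitem{factory} Huber, M.: Nearly optimal Bernoulli factories for linear functions. Combin. Probab. Comput. \textbf{25} (2016)

\bibitem{huber} Huber, M.: Generating from the Strauss process using stitching. arXiv:2012.08665

\bibitem{km} Kendall, W.S., M{\o}ller, J.: Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. Adv. Appl. Probab. \textbf{32} (2000)

\bibitem{kb} Kisfaludi-Bak, S.: Hyperbolic intersection graphs and (quasi)-polynomial time. In: Proc. SODA (2020)

\bibitem{kvz} Kuchukova, A., Vempala, S.S., Zhang, D.J.: Sampling sphere packings with continuum Glauber dynamics. arXiv:2601.18748

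\bibitem{kcj} Kuntz, J., Crucinio, F.R., Johansen, A.M.: The divide-and-conquer sequential Monte Carlo algorithm: theoretical properties and limit theorems. arXiv:2110.15782

\bibitem{ldl} Lee, A., Doucet, A., {\L}atuszy\'nski, K.: Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770

\bibitem{dac} Lindsten, F., Johansen, A.M., Naesseth, C.A., Kirkpatrick, B., Sch\"on, T.B., Aston, J., Bouchard-C\^ot\'e, A.: Divide-and-conquer with sequential Monte Carlo. arXiv:1406.4993

\bibitem{strauss} Strauss, D.J.: A model for clustering. Biometrika \textbf{62} (1975)

\end{thebibliography}

\end{document}
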